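\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.08in]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hil}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title[Equality in continuous Gaussian H\"older inequalities]{A short proof of the continuous Gaussian H\"older and reverse H\"older inequalities and their equality cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Li and Huang proved continuous H\"older and reverse H\"older inequalities for coisometric images of a finite-dimensional standard Gaussian vector. The images are indexed by a finite measure space, the exponents are bounded and stay away from zero, and the covariance operator is assumed to lie below, respectively above, the exponent multiplier. They showed that equality is equivalent to the existence of a compatible probability density. We give a shorter, self-contained proof of both theorems, including exponents of mixed sign and functions with zeros. Necessity comes from one first variation, applied to Gaussian sections of an extremizer. Sufficiency comes from two elementary facts: the logarithm of a marginal depends linearly on the projection along which a density factors, and positivity of the density propagates under alternating projections. No spectral gap, approximation of extremizers, or structure theory of compatible densities is needed.
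\end{abstract}
\maketitle

\section{Introduction}

For nonnegative functions and conjugate exponents $p_1,p_2>1$, H\"older's inequality
\[
\E[f_1(X_1)f_2(X_2)]\le\bigl(\E f_1(X_1)^{p_1}\bigr)^{1/p_1}\bigl(\E f_2(X_2)^{p_2}\bigr)^{1/p_2}
\]
holds whatever the joint law of $X_1$ and $X_2$ may be. When that law is Gaussian, the covariance decides which other exponents are allowed. Chen, Dafnis, and Paouris \cite{CDP} considered a centered Gaussian vector $(X_1,\dots,X_m)$ with block covariance matrix $C=(C_{ij})$ and compared $C$ with $P=\operatorname{diag}(p_iC_{ii})$. They showed that $\E\prod_if_i(X_i)$ is at most $\prod_i(\E f_i(X_i)^{p_i})^{1/p_i}$ if $C\le P$, and at least this quantity if $C\ge P$.

The upper bound is a form of the geometric Brascamp--Lieb inequality \cite{BL,Lieb}, and the lower bound is the geometric case of the inverse inequalities of Barthe and Wolff \cite{BW}. Heat-flow proofs of such estimates were developed in \cite{CLL,BCE,BCCT}. The extremizers of the Brascamp--Lieb inequality were classified by Valdimarsson \cite{Val}. Their relation to marginals and independence appears in the work of Carlen and Cordero-Erausquin \cite{CCE} and of Courtade \cite{Courtade}. Versions with a continuum of linear maps are due to Barthe \cite{BartheContinuous} and to Cordero-Erausquin and Maurey \cite{CEM}; see \cite{LHGrassmann} for equality cases on Grassmannians.

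Li and Huang \cite{LH} recently treated both bounds of \cite{CDP} for a family $X_s=B_sZ$, where $Z$ is standard Gaussian in $\R^n$, each $B_s$ is a coisometry, and $s$ runs over a finite measure space. Their main results, restated below as Theorems~\ref{thm:forward} and~\ref{thm:reverse}, say that equality holds exactly when the normalized inputs are the marginals of one density with certain independence properties. Such a density is called compatible.

Most of the work in \cite{LH} concerns equality. To prove necessity, they pass to the limit in a dissipation identity along a diagonal sequence of truncations, use a spectral gap to place a gradient field in $\ker(P-C)$, and then build a smooth potential for this field. To prove sufficiency, they remove a smoothing by tightness and uniform integrability. In the reverse case they also locate the zeros of a compatible density, by decomposing it into Gaussian and independent factors through an analysis of third derivatives.

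We replace these arguments by the following three.
\begin{enumerate}
\item The first variation at an extremizer shows that the inputs are the marginals of their product $F$. Almost every Gaussian section of an extremizer is again an extremizer, and the same statement for the sections says that $F$ factors along almost every projection. Only the validity of the inequality is used here.
\item If a density $r$ factors along an orthogonal projection $Q$, then on $\{r>0\}$ its marginal satisfies $\log r_Q=\tr(QH)$, with a matrix function $H$ that does not depend on $Q$. The integral over the parameter can then be evaluated directly.
\item Replacing one component of a point at a time, and repeating this cyclically, determines the zero set of a compatible density in the reverse case.
\end{enumerate}

Several ingredients are known. The proof of the inequalities in Sections~\ref{sec:bounded} and~\ref{sec:general} is the semigroup argument of \cite[Section~2.2]{CDP} with the truncations of \cite{LH}, and is included to keep the paper self-contained. For finitely many positive exponents, the marginal identity in (1) was obtained by entropy duality in \cite[Theorem~2.2]{CCE}. Taking sections of a rotated pair of extremizers goes back to Lieb \cite{Lieb} and to Ball's convolution inequality (see \cite{Barthe,BCCT}). Li and Huang use such sections to show that smoothing preserves equality, and they also use the injectivity of Gaussian smoothing. The derivative computed in the proof of (2) occurs, integrated over the parameter, in \cite[Section~7]{LH}. The iteration in (3) is the classical method of alternating projections \cite{Halperin}, applied to the exchange of components considered in \cite[Section~2.3]{Courtade}. Our contribution is the proof of the equality criterion by (1)--(3). We do not revisit the explicit description of extremizers that \cite[Section~8]{LH} deduces from this criterion, or the quadratic functions of \cite[Section~9]{LH}.

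Section~\ref{sec:notation} states the theorems, and Section~\ref{sec:operator} extracts what we need from the operator hypotheses. The inequalities are proved in Sections~\ref{sec:bounded} and~\ref{sec:general}, necessity in Section~\ref{sec:necessity}, and sufficiency in Section~\ref{sec:sufficiency}.

\section{Notation and main results}\label{sec:notation}

We work in the setting of \cite{LH}. The parameter space $\Omega$ is standard Borel, $\mu$ is a finite Borel measure on it, and $1\le k\le n$. We are given a measurable family of linear maps $B_s:\R^n\to\R^k$ and a measurable function $p:\Omega\to\R$ with
\[
B_sB_s^*=I_k,\qquad 0<p_*\le|p(s)|\le p^*<\infty .
\]
On $\Hil=L^2(\Omega,\mu;\R^k)$, let $P$ be multiplication by $p$, and let $C=AA^*$, where $(Az)(s)=B_sz$ for $z\in\R^n$. The \emph{forward case} is the case $p>0$, $P\ge C$, and the \emph{reverse case} is the case $C\ge P$. One of the two is assumed throughout.

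Let $w$ be the finite signed measure $dw=p^{-1}d\mu$, with Jordan decomposition $w=w_+-w_-$. Put
\[
Q_s=B_s^*B_s,\qquad K=\int_\Omega Q_s\,dw(s),\qquad V=\ker(I-K),
\]
and let $P_V$ be the projection onto $V$. All projections in this paper are orthogonal.

A \emph{density} on $\R^d$ is a probability density with respect to the standard Gaussian measure $\gamma_d$. A \emph{density family} is a jointly measurable family $g=(g_s)_{s\in\Omega}$ of densities on $\R^k$. The map $(s,z)\mapsto(s,B_sz)$ sends $\mu\otimes\gamma_n$ to $\mu\otimes\gamma_k$, so changes on null sets affect none of the results. Thus $\mu$ may be completed, and the hypotheses need only hold almost everywhere. We choose finite Borel versions of the data for which they hold at every $s$.

Let $h=(h_s)$ be a nonnegative Borel family with $\sup_s\int h_s\,d\gamma_k<\infty$. Since $\log^+x\le x$, the function $s\mapsto\log^+h_s(B_sz)$ is $|w|$-integrable for almost every $z$. For these $z$, define
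\begin{equation}\label{eq:product}
\Pi_\pm[h](z)=\exp\int_\Omega\log h_s(B_sz)\,dw_\pm(s)\in[0,\infty),\qquad
\Pi[h]=\Pi_+[h]\cdot\Pi_-[h]^{-1},
\end{equation}
with the conventions $0^{-1}=\infty$ and $0\cdot\infty=0$. For the other $z$, put $\Pi[h](z)=0$. The product of a density family $g$ is $F=\Pi[g]$. By monotone convergence,
\begin{equation}\label{eq:FN}
F_N:=\Pi_+[\min\{g,N\}]\cdot\Pi_-[\max\{g,N^{-1}\}]^{-1}\ \uparrow\ F
\qquad\text{almost everywhere as }N\to\infty .
\end{equation}
In the forward case, $F$ is the function $F_+$ of \cite{LH}. In the reverse case, $w_+$ is a finite sum of point masses by Lemma~\ref{lem:atoms}, and the $F_N$ are the truncations whose limit defines the extended product $F_-$ of \cite{LH}. Hence $F=F_-$ in that case.

A density $r$ on $\R^n$ is \emph{compatible} with $g$ if, for $Y\sim r\gamma_n$,
\begin{enumerate}
\item[(C1)] the law of $B_sY$ is $g_s\gamma_k$ for almost every $s$;
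\item[(C2)] $Q_sY$ is independent of $(I-Q_s)Y$ for almost every $s$;
\item[(C3)] $(I-P_V)Y$ is a standard Gaussian vector in $V^\perp$, independent of $P_VY$.
\end{enumerate}

\begin{theorem}[Forward inequality {\cite[Theorem~2.1]{LH}}]\label{thm:forward}
Let $p>0$ and $P\ge C$. The product $F$ of any density family $g$ satisfies
\[
\int_{\R^n}F\,d\gamma_n\le1 .
\]
The integral equals $1$ if and only if some density $r$ is compatible with $g$, and then $r=F$ almost everywhere.
\end{theorem}

\begin{theorem}[Reverse inequality {\cite[Theorem~2.2]{LH}}]\label{thm:reverse}
Let $C\ge P$. The product $F$ of any density family $g$ satisfies
\[
1\le\int_{\R^n}F\,d\gamma_n\le\infty .
\]
The integral equals $1$ if and only if some density $r$ is compatible with $g$, and then $r=F$ almost everywhere.
\end{theorem}

The statements in \cite{LH} are obtained by taking $g_s=f_s^{p(s)}/\int f_s^{p(s)}d\gamma_k$. It is assumed there that $g_s>0$ almost everywhere when $p(s)<0$. Our proof does not need this assumption.

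\begin{corollary}[{\cite[Corollary~2.3]{LH}}]\label{cor:nonatomic}
If $C\ge P$ and $\mu$ has no atoms, then the only density family with $\int F\,d\gamma_n=1$ is $g=1$, up to null sets.
\end{corollary}

It is convenient to express compatibility through marginals. For a density $r$ on $\R^n$ and a projection $Q$, put
\[
r_Q(z)=\int_{\R^n}r\bigl(Qz+(I-Q)y\bigr)\,d\gamma_n(y).
\]
This function depends only on $Qz$, and on the range of $Q$ it is the density of $QY$. Adapting a term from \cite{Courtade}, we say that $Q$ \emph{splits} $r$ if $r=r_Q\,r_{I-Q}$ almost everywhere. Then (C1) says that $r_{Q_s}=g_s\circ B_s$ and (C2) says that $Q_s$ splits $r$, both for almost every $s$, while (C3) says that $r=r_{P_V}$.

\section{Operator facts}\label{sec:operator}

For $v\in\Hil$, the definitions give
\begin{equation}\label{eq:form}
\int_\Omega|v_s|^2\,dw(s)-\left|\int_\Omega B_s^*v_s\,dw(s)\right|^2
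=\bigl\langle(P-C)P^{-1}v,P^{-1}v\bigr\rangle_{\Hil}.
\end{equation}
This quantity is nonnegative in the forward case and nonpositive in the reverse case. We need one more lemma, whose first assertion is also in \cite[Lemma~3.1]{LH}.

\begin{lemma}\label{lem:atoms}
In the reverse case, $w_+=\sum_{i=1}^m\alpha_i\delta_{s_i}$ for some $m\ge0$, $\alpha_i>0$, and $s_i\in\Omega$. With $Q_0=I-P_V$ and $Q_i=Q_{s_i}$,
\begin{equation}\label{eq:contraction}
\|(I-Q_m)\cdots(I-Q_1)(I-Q_0)\|<1 .
\end{equation}
\end{lemma}

\begin{proof}
A nonzero $h\in\Hil$ supported in $\{p>0\}$ has $|A^*h|^2\ge\langle Ph,h\rangle_{\Hil}>0$. Hence $A^*$ maps the space of fields supported in $\{p>0\}$ injectively into $\R^n$, and $\{p>0\}$ contains at most $n$ disjoint sets of positive measure. It is therefore a finite union of atoms up to a null set, and atoms on a standard Borel space are point masses.

A projection strictly shortens every vector that it does not fix. If \eqref{eq:contraction} failed, some unit vector $v$ would thus satisfy $Q_0v=\dots=Q_mv=0$. Then $v\in V$, and
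\[
1=\langle Kv,v\rangle=-\int_\Omega|Q_sv|^2\,dw_-(s)\le0,
\]
which is impossible.
\end{proof}

\section{The Gaussian semigroup and bounded functions}\label{sec:bounded}

For $t>0$, write $a=e^{-t}$ and $\sigma=\sqrt{1-a^2}$. The Ornstein--Uhlenbeck semigroup acts on $L^1(\gamma_d)$ by
\[
T_th(x)=\int h(ax+\sigma y)\,d\gamma_d(y)
=\sigma^{-d}e^{|x|^2/2}\int h(y)\,e^{-|x-ay|^2/(2\sigma^2)}\,d\gamma_d(y).
\]
We recall its standard properties. It preserves integrals, and $T_th\to h$ in $L^1(\gamma_d)$ as $t\to0$. The second formula shows that $T_th$ is smooth in $(t,x)$, is strictly positive if $h$ is a density, and tends pointwise to $\int h\,d\gamma_d$ as $t\to\infty$. It solves $\partial_tT_th=LT_th$, where $L=\Delta-x\cdot\nabla$. The operator $T_t$ is injective on $L^1(\gamma_d)$, because
\[
\int e^{i\langle\xi,x\rangle}\,T_th(x)\,d\gamma_d(x)=e^{-\sigma^2|\xi|^2/2}\int e^{i\langle a\xi,x\rangle}\,h(x)\,d\gamma_d(x).
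\]
Finally, $T_t$ acts separately on orthogonal components. Thus $T_t(h\circ B_s)=(T_th)\circ B_s$ and $T_t(r_Q)=(T_tr)_Q$. If $Q$ splits $r$, then $T_tr=T_tr_Q\cdot T_tr_{I-Q}$ at every point.

\begin{lemma}\label{lem:bounded}
Let $h=(h_s)$ be a Borel family with values in a compact subinterval of $(0,\infty)$. In the forward case,
\begin{equation}\label{eq:bounded}
\int_{\R^n}\Pi[h]\,d\gamma_n\le\exp\int_\Omega\log\left(\int_{\R^k}h_s\,d\gamma_k\right)dw(s).
\end{equation}
In the reverse case the opposite inequality holds.
\end{lemma}

\begin{proof}
Put $u_s(t,z)=\log T_th_s(B_sz)$ and $U=\int u_s\,dw(s)$. Then $\nabla u_s=B_s^*v_s$ with $v_s=(\nabla\log T_th_s)(B_sz)$, and $(\partial_t-L)u_s=|\nabla u_s|^2=|v_s|^2$. For each $t_0>0$, the functions $u_s$ and their first two spatial derivatives are bounded uniformly in $s$, $z$, and $t\ge t_0$. We may therefore differentiate under the integrals and use $\int Le^U\,d\gamma_n=0$. This gives
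\[
\frac{d}{dt}\int e^U\,d\gamma_n=\int(\partial_t-L)e^U\,d\gamma_n
=\int e^U\left(\int_\Omega|v_s|^2\,dw-\left|\int_\Omega B_s^*v_s\,dw\right|^2\right)d\gamma_n .
\]
By \eqref{eq:form}, $\int e^U d\gamma_n$ is nondecreasing in the forward case and nonincreasing in the reverse case. The function $U$ is bounded. It converges to $\log\Pi[h]$ in $L^1(\gamma_n)$ as $t\to0$, and pointwise to the logarithm of the right side of \eqref{eq:bounded} as $t\to\infty$. The lemma follows.
\end{proof}

\section{The inequalities for general functions}\label{sec:general}

\begin{proof}[Proof of the inequalities in Theorems~\ref{thm:forward} and~\ref{thm:reverse}]
Let $M,N\ge1$. Define $h_s$ by truncating the values of $g_s$ to $[M^{-1},N]$ if $p(s)>0$, and to $[N^{-1},M]$ if $p(s)<0$. Then $\Pi[h]\le N^{|w|(\Omega)}$, and $\Pi[h]\downarrow F_N$ almost everywhere as $M\to\infty$. We apply Lemma~\ref{lem:bounded} to $h$ and let $M\to\infty$.

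In the forward case, $\int h_s\,d\gamma_k\le1+M^{-1}$, and we obtain $\int F_N\,d\gamma_n\le1$. In the reverse case, $h_{s_i}\ge\min\{g_{s_i},N\}$, while $\int h_s\,d\gamma_k\le1+N^{-1}$ when $p(s)<0$. Hence
\[
\int F_N\,d\gamma_n\ge(1+N^{-1})^{-w_-(\Omega)}\prod_{i=1}^m\left(\int\min\{g_{s_i},N\}\,d\gamma_k\right)^{\alpha_i},
\]
and the right side tends to $1$ as $N\to\infty$. Both inequalities now follow from \eqref{eq:FN} by monotone convergence.
\end{proof}

\section{Equality and the first variation}\label{sec:necessity}

We call a density family \emph{extremal} if its product has integral $1$. The two cases are treated together.

\begin{lemma}[First variation]\label{lem:variation}
If $g$ is extremal and $F=\Pi[g]$, then for almost every $s$ we have $F_{Q_s}=g_s\circ B_s$ almost everywhere.
\end{lemma}

\begin{proof}
The image of $F\gamma_n$ under $B_s$ has the density $q_s(x)=F_{Q_s}(B_s^*x)$, which is Borel in $(s,x)$. Put
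\[
\phi_s=\sgn\bigl(p(s)(q_s-g_s)\bigr),\qquad c_s(\varepsilon)=\int g_se^{\varepsilon\phi_s}\,d\gamma_k\qquad(\varepsilon\in\R).
\]
The functions $g_se^{\varepsilon\phi_s}/c_s(\varepsilon)$ form a density family, and its product has integral
\[
J(\varepsilon)=\int_{\R^n}F(z)\exp\left(\int_\Omega\bigl[\varepsilon\phi_s(B_sz)-\log c_s(\varepsilon)\bigr]dw(s)\right)d\gamma_n(z).
\]
Since $J(0)=1$, Section~\ref{sec:general} shows that $J$ has a maximum or a minimum at $0$. The $\varepsilon$-derivative of the bracket is at most $2$ in absolute value, so we may differentiate under the integrals:
\[
0=J'(0)=\int_\Omega\int_{\R^k}\phi_s\,(q_s-g_s)\,d\gamma_k\,dw(s)
=\int_\Omega\|q_s-g_s\|_{L^1(\gamma_k)}\,d|w|(s).\qedhere
\]
\end{proof}

For the rest of this section, fix $t=1$ and write $T=T_1$. Given a density family $g$ and a point $z\in\R^n$, define the \emph{section} $g^z$ by
\[
g^z_s(x)=\frac{g_s(aB_sz+\sigma x)}{Tg_s(B_sz)} .
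\]
Both $g^z$ and $Tg=(Tg_s)$ are density families.

\begin{lemma}[Sections of an extremizer]\label{lem:sections}
Let $g$ be extremal and $F=\Pi[g]$. For almost every $z$, we have $\Pi[Tg](z)=TF(z)$, the section $g^z$ is extremal, and
\begin{equation}\label{eq:section}
\Pi[g^z](y)=\frac{F(az+\sigma y)}{TF(z)}\qquad\text{for almost every }y.
\end{equation}
\end{lemma}

\begin{proof}
Put $G=\Pi[Tg]$. We have $g_s(B_s(az+\sigma y))=Tg_s(B_sz)\,g_s^z(B_sy)$, and $\Pi_+$ and $\Pi_-$ are multiplicative. Hence, with the conventions of \eqref{eq:product},
\[
F(az+\sigma y)=G(z)\,\Pi[g^z](y)\qquad\text{for almost every }(z,y).
\]
Integration in $y$ gives $TF(z)=G(z)\int\Pi[g^z]\,d\gamma_n$. As $0<TF<\infty$, this forces $0<G<\infty$ almost everywhere.

In the forward case, the inequality for $g^z$ gives $TF\le G$, and the inequality for $Tg$ gives $\int G\,d\gamma_n\le1=\int TF\,d\gamma_n$. In the reverse case both inequalities are reversed. Either way $G=TF$ almost everywhere, and the assertions follow.
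\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:forward} and~\ref{thm:reverse}]
Let $g$ be extremal. We show that $F$ is compatible with $g$. Apply Lemma~\ref{lem:variation} to the sections $g^z$, whose products are given by \eqref{eq:section}. The result is
\begin{equation}\label{eq:key}
\int_{\R^n}F\bigl(az+\sigma Q_sy+\sigma(I-Q_s)y'\bigr)\,d\gamma_n(y')
=g_s\bigl(B_s(az+\sigma y)\bigr)\,\frac{TF(z)}{Tg_s(B_sz)} .
\end{equation}
Both sides are Borel in $(s,z,y)$. By Fubini's theorem, for almost every $s$ the identity holds for almost every $(z,y)$.

Fix such an $s$, and choose orthonormal coordinates $z=(z_1,z_2)\in\R^k\times\R^{n-k}$ in which $B_sz=z_1$. After the substitution $x=az_1+\sigma y_1$, identity \eqref{eq:key} reads
\[
T[F(x,\cdot)](z_2)=g_s(x)\,\frac{TF(z)}{Tg_s(z_1)}\qquad\text{for almost every }(x,z).
\]
Integrating against $d\gamma_k(x)$ shows that the fraction equals $T\kappa(z_2)$, where $\kappa=\int F(x,\cdot)\,d\gamma_k(x)$ is a density on $\R^{n-k}$. Thus $T[F(x,\cdot)-g_s(x)\kappa]=0$ for almost every $x$. Since $T$ is injective,
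\begin{equation}\label{eq:factor}
F(z_1,z_2)=g_s(z_1)\,\kappa(z_2)\qquad\text{almost everywhere.}
\end{equation}
This proves (C1) and (C2).

For (C3), put $U=\log TF$ and $u_s=\log Tg_s\circ B_s$. Applying $T$ to \eqref{eq:factor} shows that $\nabla u_s=Q_s\nabla U$ on all of $\R^n$, for almost every $s$. By Lemma~\ref{lem:sections}, $\Pi[Tg]=TF\in(0,\infty)$ almost everywhere. Hence, for almost every $z$,
\[
U(z)=\int_\Omega u_s(z)\,dw(s),
\]
and the integral converges absolutely. Because $|\nabla u_s|\le|\nabla U|$, the integral then converges for every $z$ and may be differentiated under the integral sign. The identity therefore holds everywhere, and $\nabla U=K\nabla U$. So $\nabla U$ takes values in $V$, and $TF$ depends only on $P_Vz$. This means that $TF=(TF)_{P_V}=T(F_{P_V})$, and injectivity gives $F=F_{P_V}$.
\end{proof}

\section{Support, linearity, and sufficiency}\label{sec:sufficiency}

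We first give a direct proof of the description of the support in \cite[Lemma~7.1]{LH}.

\begin{lemma}[Support]\label{lem:support}
In the reverse case, let $r$ be compatible with $g$. Then, up to a null set,
\[
\{r>0\}=\{z:\ g_{s_i}(B_{s_i}z)>0\ \text{ for }1\le i\le m\}.
\]
\end{lemma}

\begin{proof}
Conditions (C1) and (C2) hold at each atom $s_i$, and (C3) says that $Q_0$ splits $r$ with $r_{Q_0}=1$. Thus $Q_0,\dots,Q_m$ all split $r$, and we must compare
\[
D=\{r>0\}\qquad\text{and}\qquad S=\bigcap_{i=0}^m\{r_{Q_i}>0\}.
\]
The splittings give $D\subset S$ up to a null set, so it suffices to prove that $\gamma_n(S)\le\gamma_n(D)$.

Extend the sequence $Q_0,\dots,Q_m$ periodically. Take independent vectors $Z\sim\gamma_n$ and $Y_0\sim r\gamma_n$, and set
\[
Y_{j+1}=Q_jZ+(I-Q_j)Y_j .
\]
Then $Y_j=(I-R_j)Z+R_jY_0$, where $R_j=(I-Q_{j-1})\cdots(I-Q_0)$. The linear map $(z,y)\mapsto(I-R_j)z+R_jy$ is onto, as it sends $(z,z)$ to $z$. Hence every $Y_j$ has an absolutely continuous law, and almost surely
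\[
r(Y_j)=r_{Q_j}(Y_j)\,r_{I-Q_j}(Y_j),\qquad r(Y_{j+1})=r_{Q_j}(Z)\,r_{I-Q_j}(Y_j).
\]
So $Y_j\in D$ and $Z\in S$ imply $Y_{j+1}\in D$. Since $Y_0\in D$ almost surely, induction yields
\[
\gamma_n(S)\le\mathbb P(Y_j\in D)\qquad\text{for every }j.
\]
By \eqref{eq:contraction}, $R_j\to0$. For fixed $y$, the Lebesgue density of the Gaussian vector $(I-R_j)Z+R_jy$ therefore converges pointwise to that of $Z$. By Scheff\'e's lemma, the probability that this vector lies in $D$ tends to $\gamma_n(D)$. Averaging over $y=Y_0$ gives $\mathbb P(Y_j\in D)\to\gamma_n(D)$.
\end{proof}

The next lemma concerns an arbitrary density and does not involve the parameter space.

\begin{lemma}[Linearity of logarithmic marginals]\label{lem:linear}
Let $r$ be a density on $\R^n$. There is a measurable function $H$ from $\{r>0\}$ to the symmetric $n\times n$ matrices such that, for every projection $Q$ that splits $r$,
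\begin{equation}\label{eq:linear}
\log r_Q=\tr(QH)\qquad\text{almost everywhere on }\{r>0\}.
\end{equation}
\end{lemma}

\begin{proof}
If $Q$ splits $r$, then $0<r_Q<\infty$ almost everywhere on $\{r>0\}$. Among the projections that split $r$, choose a basis $E_1,\dots,E_d$ of their linear span. Let $H(z)$ be the unique matrix in this span with $\tr(E_jH(z))=\log r_{E_j}(z)$ for all $j$. On the null set where one of these logarithms is infinite, put $H=0$.

Let $Q=\sum_jc_jE_j$ split $r$, and write $\rho=T_tr=T_tr_Q\cdot T_tr_{I-Q}$. The first factor depends only on $Qz$ and the second only on $(I-Q)z$. Therefore
\[
\partial_t\log T_tr_Q=\frac{LT_tr_Q}{T_tr_Q}=\frac{\tr(Q\nabla^2\rho)-\langle z,Q\nabla\rho\rangle}{\rho}.
\]
The last expression is linear in $Q$, and the same formula holds for each $E_j$. Hence
\[
\log T_tr_Q(z)-\sum_{j=1}^dc_j\log T_tr_{E_j}(z)
\]
does not depend on $t$. It tends to $0$ as $t\to\infty$, so it vanishes. Now let $t\to0$ along a sequence for which these $d+1$ smoothed densities converge almost everywhere. We obtain $\log r_Q=\sum_jc_j\log r_{E_j}=\tr(QH)$ almost everywhere on $\{r>0\}$.
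\end{proof}

\begin{proof}[Proof of sufficiency in Theorems~\ref{thm:forward} and~\ref{thm:reverse}]
Let $r$ be compatible with $g$, and take $H$ from Lemma~\ref{lem:linear}. The identity operator splits $r$, so $\tr H=\log r$. By (C3), the projection $E$ onto any line in $V^\perp$ splits $r$ with $r_E=1$, so $\tr(EH)=0$. The symmetric matrix $I-K$ has kernel $V$ and is thus a linear combination of finitely many such projections. Consequently $\tr(KH)=\tr H=\log r$ almost everywhere on $\{r>0\}$.

By (C1), (C2), \eqref{eq:linear}, and Fubini's theorem, for almost every $z\in\{r>0\}$ we have $\log g_s(B_sz)=\tr(Q_sH(z))$ for almost every $s$. This is a bounded function of $s$, and
\[
\log F(z)=\int_\Omega\tr\bigl(Q_sH(z)\bigr)\,dw(s)=\tr\bigl(KH(z)\bigr)=\log r(z).
\]
So $F=r$ almost everywhere on $\{r>0\}$.

It remains to see that $F=0$ almost everywhere on $\{r=0\}$. In the forward case this follows from $\int F\,d\gamma_n\le1=\int_{\{r>0\}}F\,d\gamma_n$. In the reverse case, Lemma~\ref{lem:support} shows that $\Pi_+[g]=\prod_i(g_{s_i}\circ B_{s_i})^{\alpha_i}$ vanishes almost everywhere on $\{r=0\}$, and so does $F$ by \eqref{eq:product}. Hence $F=r$ almost everywhere, and $\int F\,d\gamma_n=1$.
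\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonatomic}]
Lemma~\ref{lem:atoms} gives $w_+=0$, so $K\le0$ and $V=\{0\}$. The only density satisfying (C3) is then $r=1$, and it is compatible with $g$ exactly when $g=1$ almost everywhere.
\end{proof}

\end{document}
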